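\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eb}{\epsilon_b}
\newcommand{\en}{\epsilon_n}
\newcommand{\ef}{\epsilon_f}
\newcommand{\es}{\epsilon_s}
\newcommand{\cmin}{c_{\min}}
\newcommand{\KL}{\mathrm{KL}}

\title{Dynamic Combinatorial Assignment\\ with Exponentially Many Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online assignment, without money, of bundles of $m$ goods to $n$ agents who arrive in random order. Nguyen, Teytelboym and Vardi (2023) implement a dynamic approximate competitive equilibrium from equal incomes (DACEEI) with high probability when every capacity is large relative to both $\sqrt n$ and the number $\tau$ of preference types. We show that, if the set of possible types is public, capacities of order $\sqrt{\log(\tau n)}$ suffice, up to factors polylogarithmic in $m$ and $n$. The dependence on the error parameters is unchanged. It is optimal up to logarithmic factors when the share of exempt agents is at most the market-clearing error. For fixed errors, agents who rank a bounded number of bundles of bounded size can therefore be served with polylogarithmic capacities, whatever the complementarities. Our mechanism finds its prices by repeatedly correcting an artificial economy in which types have signed weights. It is (i) weakly group-strategyproof for every realization of its randomness and (ii) envy-free up to one object and ordinally envy-free for all agents outside a small initial sample.
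\end{abstract}

\section{Introduction}

Resettlement agencies, daycare systems and airports assign bundles of scarce objects to agents who arrive over time, and they do so without charging money. Pseudomarkets are a natural tool for such problems. If agents have nearly equal token budgets and face common prices that nearly clear the market, the allocation is approximately fair and efficient \citep{budish2011}. In a dynamic market, however, the designer must commit to allocations before most preferences are known.

\citet{ntv2023}, henceforth NTV, formalized this problem. Their solution concept, the DACEEI, exempts the first $\en n$ agents. It asks for one price vector at which all other agents optimize and cumulative demand tracks supply within a factor $1\pm\ef$. Their online combinatorial assignment mechanism (OCAM) posts the equilibrium prices of an initial sample. Under random arrivals, it implements a DACEEI with probability $1-1/n$ if the smallest capacity satisfies
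\begin{equation}\label{eq:old}
\cmin\ \ge\ \frac{280\,\bigl(\tau\log(\es n)+\log m+\sqrt n\log n\bigr)}{\en\ef^3},\qquad \es=\frac{\en\ef}{4}.
\end{equation}

This paper replaces \eqref{eq:old} by
\begin{equation}\label{eq:new}
\cmin\ \ge\ \frac{C\,\sqrt{\log(\tau n)}\,\log(mn)\,\log^3 n}{\en\ef^3},
\end{equation}
where $C$ is an absolute constant. The designer needs to know which $\tau$ reports are possible, but nothing about their frequencies. Three examples show the size of the change. In each of them the errors are fixed, and $\widetilde O$ hides factors polylogarithmic in $m$ and $n$.

\begin{enumerate}
\item Short lists of bundles: an airline ranks at most $J$ packages of at most $\Delta$ slots. For constant $J$ and $\Delta$, condition \eqref{eq:old} asks for at least order $m^{J\Delta}+\sqrt n$ units of each good. Condition \eqref{eq:new} asks for $\widetilde O(\sqrt{J\Delta})$.
\item Complete rankings of single objects: a family ranks all $m$ locations. The requirement falls from more than $m!$ to $\widetilde O(\sqrt m)$.
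\item Application forms: parents fill in a form of $B$ bits, which determines their ranking of daycare schedules by an arbitrary public rule. The requirement falls from as much as $2^B$ or more to $\widetilde O(\sqrt B)$.
\end{enumerate}

Two difficulties stand in the way of \eqref{eq:new}. The first is that prices computed from a sample may fit its accidents. NTV control this by a union bound over all compositions of the sample, which costs a factor of $\tau$. The second is that each good may serve a tiny share of the population. Its demand must then be estimated with small \emph{relative} error, since a guarantee on the additive error alone would bring back the $\sqrt n$ term.

We address these difficulties in two steps. First, we observe that an economy in which types carry arbitrary real weights, including negative ones, has prices that clear its markets in expectation (Lemma~\ref{lem:signed}). Any linear forecast of demand can therefore be used to propose prices.

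Second, we build a forecast that is accurate \emph{at its own equilibrium} (Theorem~\ref{thm:search}). We split the sample into logarithmically many batches and write the forecast as a sum of levels. The first level fits the first batch, and each further level fits the difference between two consecutive batches. We show that the expected number of corrections has a bound that decays geometrically with the level, until it is negligible. A final level that compares the last batch with the future agents would thus almost never be corrected, and the designer can do without it.

The resulting \emph{signed-equilibrium assignment mechanism} (SEAM) keeps the two phases of the OCAM:
\begin{enumerate}
\item Serve a sample by serial dictatorship, and use its reports to search for prices.
\item Let each later agent buy at these prices with a random budget, drawn from the same distribution for everyone.
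\end{enumerate}
Theorem~\ref{thm:main} shows that, under random arrivals and \eqref{eq:new}, the SEAM implements a DACEEI that exceeds no capacity, with probability at least $1-1/n$. For any arrival order, no coalition can make all its members strictly better off by misreporting, and the agents outside the sample are envy-free up to one object. Proposition~\ref{prop:unknown} treats an unknown set of types. Proposition~\ref{prop:lower} shows that no online mechanism avoids the factor $1/(\en\ef^3)$ when $\en\le\ef$. These results concern market size only. We do not optimize $C$, which is large, and we make no claim of polynomial running time.

\subsection{Related literature}

Three lines of work are relevant. The first studies pseudomarkets. The model, the solution concept and the two-phase design are due to NTV, and we know of no later weakening of \eqref{eq:old}. \citet{ntv2025} show, in a static setting, that a common continuous distribution of budgets gives exact market-clearing in expectation and ordinal envy-freeness. We use their budgets, and Lemma~\ref{lem:signed} extends their existence argument to signed weights. Our incentive and fairness properties follow easily from this choice; our main contribution is the capacity bound. \citet{highsmith2026} uses pseudomarkets for online matching with unit demand, known arrival distributions and prices that are recomputed each period.

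The second line learns prices from samples when valuations are cardinal \citep{agrawal2014,hsu2016,dutting2024}. Its uniform convergence arguments give bounds that are polynomial in $m$ and free of $\tau$. Bounds of that form are incomparable with \eqref{eq:new}. They are smaller if agents may rank all $2^m$ bundles arbitrarily, and exponentially larger in $m$ if agents submit short lists. \citet{kesselheim2014} need only logarithmic capacities for online packing, but they optimize a linear objective and do not maintain a single price vector.

Finally, our methods come from adaptive data analysis \citep{dwork2015,bassily2016}. Correcting a synthetic population until it passes a test is the idea of \citet{hardt2010}. The closest work is \citet{gribelyuk2026}, who use a hierarchy of estimators, correctors and learners to answer adaptive queries with additive error, including over a finite universe. We claim no novelty for hierarchical correction itself. However, a general guarantee of additive error $a$ needs at least order $a^{-2}$ samples. Here $a=\ef\cmin/n$, so any such guarantee, used as a black box, requires $\cmin$ of order at least $\sqrt n$. Theorem~\ref{thm:search} achieves relative error with a sample that is nearly linear in $n/\cmin$, and it does so for the unsampled part of a finite population. Its proof uses the exponential mechanism \citep{mcsherry2007}, individual caps on data use \citep{kaplan2021,feldman2021}, multiplicative betting updates \citep{cesa2007,orabona2016} and stability in relative entropy \citep{feldman2018}.

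\section{Model}

We use the model of NTV. There are $n\ge2$ agents and a set $M$ of $m$ goods. Good $j$ has capacity $c^j\in\{1,2,\dots\}$, and $\cmin=\min_jc^j$. A \emph{bundle} is a vector $\x\in\{0,1\}^m$, and $(\x-\e^j)^+$ is $\x$ without object $j$.

A \emph{type} $\theta$ consists of a set $\Psi_\theta\ni\mathbf 0$ of feasible bundles and a strict order $\succ_\theta$ on $\Psi_\theta$ that ranks $\mathbf 0$ last. Infeasible bundles are worse than $\mathbf 0$. Types and reports belong to a public set $\Theta$ of size $\tau$. We place no other restriction on preferences.

Agents are numbered in order of arrival, and $\theta_i$ is the type of agent $i$. An \emph{online mechanism} knows $n$, $\Theta$ and the capacities. It gives agent $i$ a bundle $\x_i$ that is feasible for her report, using only the first $i$ reports and its own randomness. For prices $\p\in\mathbb R^m_+$ and a budget $b\ge0$, let $\x_\theta(\p,b)$ be the best bundle $\x\in\Psi_\theta$ with $\p\cdot\x\le b$. Logarithms are natural unless marked otherwise.

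\section{DACEEI}

Throughout, $\eb\in(0,1)$ and $\en,\ef\in(0,1]$.

\begin{definition}[NTV]\label{def:daceei}
An allocation $(\x_i)$, budgets $(b_i)$ and prices $\p\in\mathbb R^m_+$ form an $(\eb,\en,\ef)$-\emph{DACEEI} if, for every integer $k\in[\en n,n]$ and every good $j$,
\begin{enumerate}[label=(\roman*)]
\item $\x_k=\x_{\theta_k}(\p,b_k)$;
\item $1-\eb\le b_k\le1$;
\item $\sum_{i\le k}x_i^j\le(1+\ef)kc^j/n$;
\item $\sum_{i\le k}x_i^j\ge(1-\ef)kc^j/n$ if $p^j>0$.
\end{enumerate}
\end{definition}

Thus $\eb$ limits the inequality of budgets, $\en$ is the share of exempt agents, and $\ef$ is the market-clearing error.

\subsection{Properties of DACEEI}

A DACEEI is Pareto-efficient for the non-exempt agents, given the quantities that they consume (NTV, Proposition~2). It is also approximately fair. An allocation is \emph{envy-free up to one object} (EF1) for a set of agents if, for all $i,i'$ in the set, $\x_i\succeq_{\theta_i}(\x_{i'}-\e^j)^+$ for some $j$ or $\x_i\succeq_{\theta_i}\x_{i'}$. We will use the following form of an observation of \citet{budish2011}.

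\begin{proposition}\label{prop:ef}
If $\eb<1/m$, $b\ge1-\eb$ and $\p\cdot\x'\le1$, then for every $\theta$ there is a good $j$ with $\x_\theta(\p,b)\succeq_\theta(\x'-\e^j)^+$.
\end{proposition}

Indeed, removing the most expensive object from a nonempty $\x'$ leaves a bundle that costs at most $1-1/m<b$.

\section{Implementation of DACEEI}

Section~\ref{sec:signed} introduces equilibria with signed weights, and Section~\ref{sec:search} uses them to learn prices. Section~\ref{sec:mech} defines the mechanism. Section~\ref{sec:prop} states the main result.

\subsection{Signed equilibria}\label{sec:signed}

Let $b$ be uniform on $[1-\eb,1]$, and let $y^j_\theta(\p)$ be the probability that $\x_\theta(\p,b)$ contains good $j$. Fix \emph{target rates} $\rho^1,\dots,\rho^m>0$.

\begin{definition}
Prices $\p\in[0,1]^m$ are a \emph{signed equilibrium} for weights $w\in\mathbb R^\Theta$ if $\sum_\theta w(\theta)y^j_\theta(\p)\le\rho^j$ for every $j$, with equality when $p^j>0$.
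\end{definition}

\begin{lemma}\label{lem:signed}
Every $w\in\mathbb R^\Theta$ has a signed equilibrium.
\end{lemma}

\begin{proof}
If $b$ differs from the finitely many numbers $\p\cdot\x$, then $\x_\theta(\cdot,b)$ is constant near $\p$. By dominated convergence, $z^j(\p)=\sum_\theta w(\theta)y^j_\theta(\p)-\rho^j$ is continuous. By Brouwer's theorem, the projection of $\p+z(\p)$ onto $[0,1]^m$ has a fixed point $\p$. If $p^j=1$, then $y^j_\theta(\p)=0$ for all $\theta$, so $z^j(\p)<0$, which is impossible at a fixed point. Hence $p^j<1$. This gives $z^j(\p)\le0$, with equality when $p^j>0$.
\end{proof}

For each $w$ we fix one signed equilibrium $\p(w)$, independently of the reports.

\subsection{The price search}\label{sec:search}

The search takes a lower bound $\rho\le\min_j\rho^j$, an accuracy $\epsilon$ and a failure probability $\delta$, all in $(0,1]$. These determine positive parameters $K,q,T,R,\beta,\gamma,z_0$ and a finite symmetric set $\Lambda\subset[-\frac12,\frac12]$, which are listed in Appendix~\ref{app:search}.

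The first $Kq$ agents are divided into $K$ consecutive \emph{batches} of size $q$. For $f:\Theta\to\mathbb R$, let $S_k(f)$ be the average of $f$ over batch $k$. For weights $w$, let $w(f)=\sum_\theta w(\theta)f(\theta)$. There are also $K$ \emph{levels}. Level $\ell$ uses the batches in $I(\ell)=\{\ell-1,\ell\}\setminus\{0\}$, and terms that involve batch $0$ are zero.

The search stores two kinds of functions on $\Theta$. Each batch $k$ has a \emph{load} $U_k$, initially zero. We write $h_k(\theta)=1$ if $U_k(\theta)<R$ and $h_k(\theta)=0$ otherwise. Each level $\ell$ has \emph{accounts} $Z_{k\ell\lambda}(\theta)$ for $k\in I(\ell)$, $\lambda\in\Lambda$ and $\theta\in\Theta$, all initially $z_0$. A round has three parts.

\begin{enumerate}
\item \emph{Propose prices.} Set
\[
w_\ell=\sum_{k\in I(\ell)}h_k\sum_{\lambda\in\Lambda}\lambda Z_{k\ell\lambda},\qquad W=\sum_{\ell=1}^Kw_\ell,\qquad \p=\p(W),\qquad f^j(\theta)=\frac{\rho}{\rho^j}\,y^j_\theta(\p).
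\]
\item \emph{Test them.} The \emph{residual} of level $\ell$ is
\[
r_\ell(f)=S_\ell(h_\ell f)-S_{\ell-1}(h_{\ell-1}f)-w_\ell(f).
\]
For each level $\ell$, good $j$ and sign $\sigma\in\{-1,1\}$ there is an option $(\ell,j,\sigma)$ with score $\sigma r_\ell(f^j)$. There is also an option \textsc{stop} with score $2\gamma\rho$. Choose one option with probability proportional to $\exp(\beta\cdot\text{score})$.
\item \emph{Stop or correct.} After \textsc{stop}, return $\p$. After $(\ell,j,\sigma)$, use the values of $h_k$ from the start of the round to set
\[
Z_{k\ell\lambda}\leftarrow Z_{k\ell\lambda}\,(1+\lambda\sigma h_kf^j)\quad(\lambda\in\Lambda),\qquad U_k\leftarrow U_k+h_kf^j,
\]
for each $k\in I(\ell)$.
\end{enumerate}
If $T$ rounds pass without \textsc{stop}, the search returns $\mathbf 0$.

The loads limit the influence of each sampled agent. She is charged only for corrections that concern a good she demands, and she is ignored once her load reaches $R$. The accounts of the next level then take over her type. This is what makes relative accuracy possible when $\rho$ is small.

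\begin{theorem}\label{thm:search}
Arrange any finite population with types in $\Theta$ in uniformly random order. Let $\mathcal L$ be a fixed set of at least $q$ positions after the first $Kq$. With probability at least $1-\delta$, the price search returns $\p$ such that, for every good $j$,
\begin{equation}\label{eq:acc}
\frac1{|\mathcal L|}\sum_{i\in\mathcal L}y^j_{\theta_i}(\p)\le(1+\epsilon)\rho^j,\qquad\text{and}\qquad
\frac1{|\mathcal L|}\sum_{i\in\mathcal L}y^j_{\theta_i}(\p)\ge(1-\epsilon)\rho^j\ \text{ if }p^j>0.
\end{equation}
The number of batches and the number of agents read satisfy
\[
K=O\Bigl(\log\frac{4\log(2\tau)}{\epsilon\delta\rho}\Bigr),\qquad
Kq=O\Bigl(\frac{K^3(K+\log m)\sqrt{K+\log\tau}}{\epsilon^2\rho}\Bigr).
\]
\end{theorem}

\subsection{The signed-equilibrium assignment mechanism (SEAM)}\label{sec:mech}

Before anyone arrives, the SEAM draws the random numbers that the price search will use. We call them the \emph{seed}; they may be published. The \emph{sample} consists of the first $s=\lfloor\es n\rfloor$ agents, where $\es=\en\ef/4$. Each sample agent receives her best bundle among those that keep the total use of every good $j$ at most $\es c^j$.

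The SEAM then runs the price search on the reports of the sample, with
\begin{equation}\label{eq:inputs}
\rho^j=\Bigl(1-\frac\ef2\Bigr)\frac{c^j}{n},\qquad\rho=\min_j\rho^j,\qquad\epsilon=\frac\ef8,\qquad\delta=\frac1{2n}.
\end{equation}
(If $\cmin\ge n$, or if $Kq>s$, it sets $\p=\mathbf 0$ instead.) Each agent $i>s$ draws an independent budget $b_i$, uniform on $[1-\eb,1]$, and receives $\x_{\theta_i}(\p,b_i)$.

\subsection{Properties of the SEAM}\label{sec:prop}

We use two notions of incentive compatibility. The first is exact. The second is that of NTV, which allows small gains but compares outcomes across random draws.

\begin{definition}\label{def:sp}
A mechanism is \emph{weakly group-strategyproof in every realization} if, for every profile and every realization of its randomness, no group has a joint misreport that makes all its members strictly better off.

It is \emph{group-strategyproof up to one object} if, for every profile, group and joint misreport, one of the following holds. Here $\x$ ranges over the bundles that member $i$ may receive under truthtelling, and $\x'$ over those she may receive under the misreport.
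\begin{enumerate}[label=(\roman*)]
\item Some member $i$ has $\x\succeq_{\theta_i}\x'$ for all $\x,\x'$.
\item For every member $i$ and all $\x,\x'$, there is a good $j$ with $\x\succeq_{\theta_i}(\x'-\e^j)^+$.
\end{enumerate}
\end{definition}

A mechanism is \emph{ordinally envy-free} for a set of agents if the lottery of each of them first-order stochastically dominates, in her own ranking, the lottery of every other. Market-clearing requires two assumptions.

\begin{assumption}\label{ass:order}
The population is arbitrary, and its order of arrival is uniformly random.
\end{assumption}

\begin{assumption}\label{ass:cap}
The capacities satisfy \eqref{eq:new}, where $C$ is a sufficiently large absolute constant.
\end{assumption}

Assumption~\ref{ass:order} is the same as in NTV. Like \eqref{eq:old}, Assumption~\ref{ass:cap} does not involve $\eb$, so budgets can be arbitrarily close to equal. Up to the constant, it is implied by \eqref{eq:old} whenever $\es n\ge2$ and $\log m\le n^{1/5}$, because then
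\[
\sqrt{\log(\tau n)}\,\log(mn)\log^3n\le\log(\tau n)+\log^2(mn)\log^6n=O(\tau+\sqrt n).
\]

\begin{theorem}\label{thm:main}
Let $0<\eb<1/m$ and $\en,\ef\in(0,1]$. In every economy with types in the public set $\Theta$, the SEAM is:
\begin{enumerate}[label=(\alph*)]
\item weakly group-strategyproof in every realization and, for each fixed seed, group-strategyproof up to one object;
\item EF1 and ordinally envy-free for the agents outside the sample, who are at least a $1-\es$ fraction of all agents.
\end{enumerate}
Under Assumptions~\ref{ass:order} and~\ref{ass:cap}, with probability at least $1-1/n$, its outcome is an $(\eb,\en,\ef)$-DACEEI in which $\sum_{i\le k}x^j_i\le kc^j/n$ for all $j$ and all $k\in[\en n,n]$.
\end{theorem}

The probability is over the arrival order, the seed and the budgets. The second property in (a) is stated for a fixed seed because different seeds can give different prices. The final inequality improves on Definition~\ref{def:daceei}(iii): the allocation is feasible for the true capacities.

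The designer may lack a useful description of $\Theta$ even though few types actually occur. In that case, part of the sample can be used to list them.

\begin{proposition}\label{prop:unknown}
There are an absolute constant $C'$ and a variant of the SEAM that does not use $\Theta$, such that the following holds. If at most $\tau_0$ distinct types occur in the population, Theorem~\ref{thm:main} holds for the variant with Assumption~\ref{ass:cap} replaced by
\[
\cmin\ge C'\Bigl(\frac{\tau_0}{\en\ef^2}+\frac{\log(mn)\log^{7/2}n}{\en\ef^3}\Bigr).
\]
\end{proposition}

Thus, even if $\tau$ in \eqref{eq:old} is read as the number of types present, the $\sqrt n$ term can be replaced by a polylogarithmic one, and the term in $\tau$ loses a factor of $1/\ef$. Our last result concerns the error parameters.

\begin{proposition}\label{prop:lower}
There are constants $\kappa,\epsilon_0>0$ such that the following holds whenever $0<\en\le\ef\le\epsilon_0$ and $\eb<1/6$. There is a market with six goods, five types, $n=O(1/(\en\ef^3))$ and $\cmin\ge\kappa/(\en\ef^3)$ in which every online mechanism, for some population arriving in random order, fails to produce an $(\eb,\en,\ef)$-DACEEI with probability at least $1/3$.
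\end{proposition}

This bound imposes no incentive constraint. It holds even if prices and budgets are chosen after the last arrival.

\section{Conclusion}

Dynamic pseudomarkets do not need many agents of each type. With random arrivals and a public reporting format, it is enough that capacities grow with the square root of the length of a report, up to polylogarithmic factors.

Several questions remain open. We do not know whether the factor $\sqrt{\log\tau}$ is necessary. It is necessary for answering general adaptive queries \citep{lyu2024}, but finding one equilibrium may be easier. Our lower bound does not cover $\ef<\en$. Finally, the price search stores weights for all types and solves a fixed-point problem in each round, so a practical version would have to exploit the structure of the reports.

\newpage
\appendix
\begin{center}{\bf\Large APPENDIX}\end{center}

\section{Probabilistic Inequalities}

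Both of the following inequalities are standard.

\begin{lemma}\label{lem:bern}
Draw $r$ numbers without replacement from a finite list in $[0,1]$ with mean $\mu$. For each number drawn, toss an independent coin with that probability of heads. The number $X$ of heads satisfies, for $t>0$,
\[
\Pr[|X-r\mu|\ge t]\le2\exp\Bigl(-\frac{t^2}{2r\mu+2t/3}\Bigr).
\]
\end{lemma}

\begin{proof}
For real $\lambda$, $\E e^{\lambda X}$ is the average, over all $r$-subsets of the list, of the product of the positive numbers $1+(e^\lambda-1)y$. By Maclaurin's inequality it is at most $(1+(e^\lambda-1)\mu)^r$, the binomial moment generating function. Bernstein's bound for the binomial distribution, which uses only this function, therefore applies.
\end{proof}

\begin{lemma}\label{lem:kl}
For distributions $P,Q$ on a finite set and any real function $\psi$,
\[
(\E_P\psi-\E_Q\psi)^2\le2\,\KL(P\|Q)\,(\E_P\psi^2+\E_Q\psi^2).
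\]
\end{lemma}

\begin{proof}
Apply Cauchy--Schwarz to $\sum\psi(\sqrt P+\sqrt Q)(\sqrt P-\sqrt Q)$. We have $(\sqrt P+\sqrt Q)^2\le2(P+Q)$. Also, $\sum(\sqrt P-\sqrt Q)^2\le-2\log\sum\sqrt{PQ}\le\KL(P\|Q)$, by Jensen's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:search}: Accuracy of the Price Search}\label{app:search}

For a positive integer $K$, define
\[
\gamma=\frac{\epsilon}{3(K+1)},\quad\alpha=\frac\gamma{360},\quad\zeta=\alpha\rho\delta,\quad L=2\log\frac{10\tau}{\alpha^3\zeta},\quad R=\frac L{\alpha^2},\quad T=\Bigl\lceil\frac{12R}{\rho\delta}\Bigr\rceil.
\]
Choose the least $K$ for which $2^K\ge T$, and set
\[
\beta=\frac{\log(25mKT^2/\zeta)}{\gamma\rho},\qquad q=\lceil12\beta\sqrt R\rceil,\qquad z_0=\frac{\alpha\zeta}{2\tau}.
\]
Let $\Lambda$ consist of the numbers $\pm2^{-i}$ with $i\ge1$ an integer and $2^{-i}\ge\alpha/2$. Then $|\Lambda|\le2\log_2(2/\alpha)\le1/\alpha$.

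Since $T=O\bigl(K^3\log(2\tau)/(\epsilon\delta\rho)^3\bigr)$, the integer $K$ exists and has the stated order. From $1/\alpha\le1/\zeta\le T\le2^K$ we get $L=O(K+\log\tau)$ and $\beta\gamma\rho=O(K+\log m)$. This gives the bound on $Kq$.

To prove \eqref{eq:acc}, let $D(f)$ be the average of $f$ over the agents in positions $\mathcal L$. We analyze a \emph{monitored search} that has access to $D$. It has additional options $(K+1,j,\sigma)$, called \emph{alarms}, with scores $\sigma r_{K+1}(f^j)$, where
\[
r_{K+1}(f)=D(f)-S_K(h_Kf).
\]
An alarm ends the run without an update. We treat alarms as a level $K+1$ that has no accounts, with $S_{K+1}=D$, $h_{K+1}\equiv1$, $U_{K+1}\equiv0$ and $w_{K+1}=0$. In every round the residuals telescope:
\begin{equation}\label{eq:tele}
\sum_{\ell=1}^{K+1}r_\ell(f)=D(f)-W(f).
\end{equation}

The \emph{history} $H$ is the sequence of chosen options. Loads, accounts and prices are functions of the history alone; the agents affect a run only through the scores. Let $\mathcal T_\ell$ be the set of rounds in which an option of level $\ell$ is chosen. In such a round $t$, let $\sigma_t$ be its sign, $f_t:\Theta\to[0,1]$ its function $f^j$, and $g_t$ its score. Let $h_{k,t}$ be $h_k$ at the start of the round. For $1\le k,\ell\le K+1$, define
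\[
V_\ell=\sum_{t\in\mathcal T_\ell}f_t,\qquad
X_\ell=\rho|\mathcal T_\ell|+D(V_\ell),\qquad
Y_k=U_k+V_{K+1},
\]
where $U_k$ is the final load, and put $X_{K+2}=0$. For $k\in I(\ell)$, define
\[
G_{k\ell}=\sum_{t\in\mathcal T_\ell}\sigma_th_{k,t}f_t.
\]
Loads never exceed $R+1$, and there is at most one alarm. Hence, in every run,
\begin{equation}\label{eq:basic}
|G_{k\ell}|\le\sum_{t\in\mathcal T_\ell}h_{k,t}f_t\le Y_k\le2R,\qquad D(Y_k)\le X_k+X_{k+1}+X_{K+1}.
\end{equation}
Inequalities between functions on $\Theta$ are pointwise. Steps 1--3 concern the monitored search, and Step 4 returns to the actual one.

\subsection{Step 1: Bounding the corrections along a run}

Call a run \emph{regular} if, in every round, the chosen score is within $\gamma\rho$ of the highest score.

\begin{lemma}\label{lem:path}
A run is irregular with probability at most $\zeta/(5T)$. In a regular run, for $1\le\ell\le K+1$ and $k\in I(\ell)$,
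\begin{align}
\tfrac\gamma3X_\ell&\le S_\ell(G_{\ell\ell})-S_{\ell-1}(G_{\ell-1,\ell})+\zeta,\label{eq:gain}\\
|G_{k\ell}|&\le3\sqrt{LY_k}.\label{eq:balance}
\end{align}
\end{lemma}

\begin{proof}
A round has at most $5mK$ options. An option more than $\gamma\rho$ below the highest score is chosen with probability at most $e^{-\beta\gamma\rho}=\zeta/(25mKT^2)$. A union bound over options and rounds proves the first claim.

Fix a regular run and a round $t\in\mathcal T_\ell$. The highest score $g^*$ is at least $2\gamma\rho$, so $g_t\ge g^*/2\ge\gamma\rho$. The prices are a signed equilibrium, so $W(f_t)\le\rho$. By \eqref{eq:tele}, $D(f_t)\le\rho+(K+1)g^*$. Therefore
\begin{equation}\label{eq:round}
\rho+D(f_t)\le\frac{2g_t}\gamma+2(K+1)g_t\le\frac{3g_t}\gamma.
\end{equation}
Let $Z_\ell$ be the sum of all accounts of level $\ell$. It is nonnegative, and it starts at no more than $2\tau|\Lambda|z_0\le\zeta$. It changes by exactly $\sigma_tw_\ell(f_t)$ in a round $t\in\mathcal T_\ell$, and it does not change in other rounds. Summing the scores gives
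\begin{equation}\label{eq:wealth}
\sum_{t\in\mathcal T_\ell}g_t=S_\ell(G_{\ell\ell})-S_{\ell-1}(G_{\ell-1,\ell})-Z_\ell^{\rm end}+Z_\ell^{\rm start}.
\end{equation}
Together with \eqref{eq:round}, this proves \eqref{eq:gain}.

For $\ell=K+1$, \eqref{eq:balance} follows from $|G_{k\ell}|\le V_{K+1}\le\min\{1,Y_k\}$. Let $\ell\le K$. The left side of \eqref{eq:wealth} is nonnegative, so \eqref{eq:basic} gives $Z_\ell^{\rm end}\le4R+\zeta\le5R$. No account has grown by a factor of more than $5R/z_0=Le^{L/2}\le e^L$. Fix $\theta$, and write $G=G_{k\ell}(\theta)$ and $Y=Y_k(\theta)$. Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$,
\[
L\ge\sum_{t\in\mathcal T_\ell}\log\bigl(1+\lambda\sigma_th_{k,t}(\theta)f_t(\theta)\bigr)\ge\lambda G-\lambda^2Y\qquad\text{for all }\lambda\in\Lambda.
\]
If $Y\le4L$, then $|G|\le Y\le2\sqrt{LY}$. Otherwise $\sqrt{L/Y}\in[\alpha/\sqrt2,1/2)$, so $\Lambda$ contains $\pm\lambda$ for some $\lambda\in[\sqrt{L/Y},2\sqrt{L/Y})$. Then $|G|\le L/\lambda+\lambda Y\le3\sqrt{LY}$.
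\end{proof}

\subsection{Step 2: Bounding the bias of a batch}

\begin{lemma}\label{lem:swap}
Let $1\le k\le K+1$, and let $\phi:\Theta\to\mathbb R$ be determined by the history, with $|\phi|\le3\sqrt{LY_k}$ in every run. Then
\[
\bigl|\E[S_k(\phi)-D(\phi)]\bigr|\le3\alpha\,\E D(Y_k).
\]
\end{lemma}

\begin{proof}
The case $k=K+1$ is trivial, so let $k\le K$. Fix a position $i$ in batch $k$ and a position $i'\in\mathcal L$. Let $\theta$ and $\theta'$ be the types in these positions under the random order $\pi$. Let $P$ be the law of $(\pi,H)$. Let $Q$ be the law of $(\pi,H)$ when the search is run after exchanging the agents in positions $i$ and $i'$.

The scores are symmetric within each batch and within $\mathcal L$, and the exchanged order is also uniform. So, for every $\psi:\Theta\to\mathbb R$ determined by the history,
\begin{equation}\label{eq:sym}
\E_P\psi(\theta)=\E S_k(\psi),\qquad\E_P\psi(\theta')=\E_Q\psi(\theta)=\E D(\psi).
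\end{equation}

Condition on $\pi$ and on the history before some round. For an option $o$, let $v_o:\Theta\to[0,1]$ be the amount that choosing $o$ would add to $Y_k$. Thus $v_o=f^j$ for an alarm, $v_o=h_kf^j$ for any other option of level $k$ or $k+1$, and $v_o=0$ otherwise. The exchange changes only $S_k$ and $D$, and each of these is an average over at least $q$ agents. It therefore changes the score of $o$ by $\pm\frac2q(a-a')$ for some $a\in[0,v_o(\theta)]$ and $a'\in[0,v_o(\theta')]$.

Let $d_o$ be $\beta$ times this change, and put $\eta=2\beta/q\le1/(6\sqrt R)$. Then $|d_o|\le1$ and $d_o^2\le\eta^2(v_o(\theta)+v_o(\theta'))$. With $o$ drawn as under $P$, the relative entropy between the two choice distributions in this round is
\[
\log\E_oe^{d_o}-\E_od_o\le\E_o[e^{d_o}-1-d_o]\le\E_od_o^2\le\eta^2\,\E_o[v_o(\theta)+v_o(\theta')].
\]
The chain rule and \eqref{eq:sym} give
\[
\KL(P\|Q)\le\eta^2\,\E_P[Y_k(\theta)+Y_k(\theta')]=\eta^2A,\qquad A:=\E[S_k(Y_k)+D(Y_k)].
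\]
If $\psi^2\le BY_k$ in every run, for a constant $B$, then Lemma~\ref{lem:kl} and \eqref{eq:sym} yield
\[
\bigl|\E[S_k(\psi)-D(\psi)]\bigr|\le\eta\sqrt{2B}\,A.
\]
First take $\psi=Y_k$ and $B=2R$. The right side is at most $A/3$, which implies $A\le3\,\E D(Y_k)$. Then take $\psi=\phi$ and $B=9L$. Since $\eta\sqrt L\le\alpha/6$, the right side is at most $\frac{3\sqrt2}{2}\alpha\,\E D(Y_k)\le3\alpha\,\E D(Y_k)$.
\end{proof}

\subsection{Step 3: Geometric decay across levels}

\begin{lemma}\label{lem:decay}
Let $\xi_\ell=\E X_\ell$. Then $\xi_{K+1}\le\rho\delta/6$ and $\sum_{\ell=1}^{K+1}\xi_\ell\le3R$.
\end{lemma}

\begin{proof}
Let $\widetilde G_{k\ell}$ be $G_{k\ell}$ truncated pointwise to $[-3\sqrt{LY_k},3\sqrt{LY_k}]$. It is determined by the history. In a regular run it equals $G_{k\ell}$, and its absolute value is at most $3\sqrt{2LR}=3\sqrt2\,\alpha R$.

Let $2\le\ell\le K+1$. If $G_{\ell\ell}(\theta)\ne G_{\ell-1,\ell}(\theta)$, then $h_{\ell-1}(\theta)$ or $h_\ell(\theta)$ was zero in some round. In that case $Y_{\ell-1}(\theta)+Y_\ell(\theta)\ge R$. Hence, in a regular run,
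\[
|G_{\ell\ell}-G_{\ell-1,\ell}|\le9\alpha(Y_{\ell-1}+Y_\ell).
\]
Adding and subtracting $D$ in \eqref{eq:gain}, we obtain in a regular run
\[
\tfrac\gamma3X_\ell\le(S_\ell-D)(\widetilde G_{\ell\ell})-(S_{\ell-1}-D)(\widetilde G_{\ell-1,\ell})+9\alpha D(Y_{\ell-1}+Y_\ell)+\zeta.
\]
In any run, the left side is at most $T$ and the right side is at least $-4T$. By Lemma~\ref{lem:path}, irregular runs therefore cost at most $\zeta$ in expectation. Lemma~\ref{lem:swap} and \eqref{eq:basic} now give
\[
\tfrac\gamma3\xi_\ell\le12\alpha\,\E D(Y_{\ell-1}+Y_\ell)+2\zeta\le12\alpha(\xi_{\ell-1}+2\xi_\ell+\xi_{\ell+1}+2\xi_{K+1})+2\zeta.
\]
Since $\gamma=360\alpha$ and $\zeta=\alpha\rho\delta$, this rearranges to
\[
\xi_\ell\le\frac{\xi_{\ell-1}+\xi_{\ell+1}}8+\frac34\nu,\qquad\nu:=\frac{\xi_{K+1}}3+\frac{\rho\delta}{36}.
\]
The numbers $u_\ell=\max\{\xi_\ell-\nu,0\}$ thus satisfy $u_\ell\le(u_{\ell-1}+u_{\ell+1})/8$ and $u_{K+2}=0$. Downward induction gives $u_\ell\le u_{\ell-1}/2$ for $2\le\ell\le K+2$.

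For level 1, \eqref{eq:gain} and the same allowance for irregular runs give $\frac\gamma3\xi_1\le3\sqrt2\,\alpha R+2\zeta$. Hence $\xi_1\le R$, and
\[
\xi_\ell\le2^{1-\ell}R+\nu\qquad(1\le\ell\le K+1).
\]
Take $\ell=K+1$ and use $2^{-K}R\le R/T\le\rho\delta/12$. This gives $\frac23\xi_{K+1}\le\rho\delta/9$, which is the first claim. It follows that $\nu\le1/12$, so $\sum_\ell\xi_\ell\le2R+(K+1)/12\le3R$.
\end{proof}

\subsection{Step 4: Removing the monitor}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
We have $|\mathcal T_\ell|\le X_\ell/\rho$. By Lemma~\ref{lem:decay} and Markov's inequality, an alarm has probability at most $\delta/6$. Likewise, $T$ rounds pass without \textsc{stop} with probability at most $3R/(\rho T)\le\delta/4$. An irregular run has probability at most $\delta/5$. So, with probability at least $1-\delta$, the monitored run is regular and ends with \textsc{stop}.

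In the last round of such a run, all scores are at most $3\gamma\rho$. Both signs are available, so \eqref{eq:tele} gives
\[
|D(f^j)-W(f^j)|\le3(K+1)\gamma\rho=\epsilon\rho\qquad\text{for all }j.
\]
Moreover, $W(f^j)\le\rho$, with equality if $p^j>0$. Multiplying by $\rho^j/\rho$ gives \eqref{eq:acc}.

Finally, fix the order and a history that ends with \textsc{stop}. Along this history, the actual search has the same scores as the monitored search and fewer competing options. It therefore produces the history with at least the same probability, and it returns the same prices. Summing over the pairs of orders and such histories that satisfy \eqref{eq:acc} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We start with incentives and fairness.

\begin{lemma}\label{lem:ab}
Parts (a) and (b) of Theorem~\ref{thm:main} hold for any rule that computes $\p$ from the seed and the reports of the sample.
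\end{lemma}

\begin{proof}
Fix the seed and the budgets. Each agent receives her reported favorite from a menu that depends only on earlier reports. The earliest member of a group therefore faces the same menu whatever the group reports, and she cannot gain.

Now fix only the seed. If the group contains a sample agent, its earliest member has a deterministic menu, and Definition~\ref{def:sp}(i) holds. Otherwise the group cannot affect $\p$. Every bundle that a member may receive then costs at most 1, and Proposition~\ref{prop:ef} gives Definition~\ref{def:sp}(ii).

Proposition~\ref{prop:ef} also gives EF1 outside the sample. Finally, $\x_\theta(\p,b)\succeq_\theta\x_{\theta'}(\p,b)$ for all $\theta,\theta',\p,b$. Agents outside the sample face the same prices, and their budgets have the same distribution, independent of the prices. This gives ordinal envy-freeness.
\end{proof}

Next we pass from average demand to realized demand. Let $\rho^j$ be as in \eqref{eq:inputs}, and let $\mu^j=\frac1{n-s}\sum_{i>s}y^j_{\theta_i}(\p)$.

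\begin{lemma}\label{lem:prefix}
Let Assumption~\ref{ass:order} hold, and condition on the seed and the first $s$ arrivals. Suppose that $\mu^j\le(1+\ef/8)\rho^j$ for all $j$, and that $\mu^j\ge(1-\ef/8)\rho^j$ whenever $p^j>0$. Then, except with probability at most $2mn\exp(-\en\ef^2\cmin/192)$, the outcome is an $(\eb,\en,\ef)$-DACEEI with $\sum_{i\le k}x_i^j\le kc^j/n$ for all $j$ and all $k\in[\en n,n]$.
\end{lemma}

\begin{proof}
Since $s<\en n$, parts (i) and (ii) of Definition~\ref{def:daceei} hold by construction. Fix $j$ and $k\ge\en n$, and put $a=kc^j/n$. Then $s\le\ef k/4$, and the sample uses at most $\es c^j\le\ef a/4$ units of good $j$. The mean of $\sum_{i=s+1}^kx_i^j$ is $(k-s)\mu^j\le(1-3\ef/8)a$. If $p^j>0$, this mean is at least
\[
(1-\ef/4)(1-\ef/8)(1-\ef/2)\,a\ge(1-7\ef/8)\,a.
\]
The remaining agents arrive in uniform order and have independent budgets. By Lemma~\ref{lem:bern}, the sum is within $\ef a/8$ of its mean, except with probability at most $2\exp(-\ef^2a/192)$. In that case the first $k$ agents use at most $a$ units, and at least $(1-\ef)a$ units if $p^j>0$. Since $a\ge\en\cmin$, a union bound over $j$ and $k$ finishes the proof.
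\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:ab} gives (a) and (b). If $\cmin\ge n$, then $\p=\mathbf 0$ and $\sum_{i\le k}x_i^j\le k\le kc^j/n$, so the last claim holds surely.

Let $\cmin<n$. Then $\cmin/(2n)\le\rho\le1$. For large $C$, Assumption~\ref{ass:cap} implies $1/\ef\le n$ and $\log\tau\le n^2$. Theorem~\ref{thm:search} therefore gives $K=O(\log n)$ and
\[
Kq=O\Bigl(\frac{n\sqrt{\log(\tau n)}\,\log(mn)\log^3n}{\ef^2\,\cmin}\Bigr).
\]
For large $C$ this is at most $\es n$, so $Kq\le s$ and $n-s\ge q$. Apply Theorem~\ref{thm:search} with $\mathcal L=\{s+1,\dots,n\}$. The hypothesis of Lemma~\ref{lem:prefix} holds with probability at least $1-1/(2n)$. For large $C$, the failure probability in that lemma is also at most $1/(2n)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:unknown}}

As before, the case $\cmin\ge n$ is trivial, so let $\cmin<n$. Put $s_0=\lfloor s/2\rfloor$; for large $C'$ we have $s_0\ge\es n/4$. Let $\Theta'$ consist of the first $s_0$ reports and the \emph{null type}, for which only $\mathbf 0$ is feasible. The variant runs the price search on agents $s_0+1,\dots,s$, with domain $\Theta'$, $\epsilon=\ef/16$ and $\delta=1/(4n)$. Within the search, reports outside $\Theta'$ are treated as null. If there are too few agents, it sets $\p=\mathbf 0$. The allocation rules are unchanged, so Lemma~\ref{lem:ab} applies.

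Condition on the first $s_0$ arrivals. The other agents are in uniform order. Since $|\Theta'|\le n$, the second term of the capacity bound ensures $Kq\le s-s_0$. By Theorem~\ref{thm:search}, \eqref{eq:acc} holds for $\mathcal L=\{s+1,\dots,n\}$ and the modified types, except with probability $1/(4n)$.

Now let $a=\ef\cmin/64$. A fixed set of types held by more than $a$ agents is missed by the first $s_0$ arrivals with probability at most $e^{-as_0/n}$. So more than $a$ agents have types outside $\Theta'$ with probability at most
\[
2^{\tau_0}\exp(-\en\ef^2\cmin/1024)\le\frac1{4n}.
\]
Otherwise, restoring the true types raises each $\mu^j$ by an amount between $0$ and $a/(n-s)\le\ef\rho^j/16$. The hypothesis of Lemma~\ref{lem:prefix} then holds, and its failure probability is at most $1/(2n)$. \qed

\section{Proof of Proposition~\ref{prop:lower}}

Write $\epsilon=\ef$. We first choose $\kappa$ small, and then $\epsilon_0$ small in terms of $\kappa$. Put
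\[
u=\Bigl\lceil\frac{2\kappa}{\en\epsilon^3}\Bigr\rceil,\qquad d=\lceil25\epsilon u\rceil\le26\epsilon u,\qquad n=20u.
\]
The goods are $A,B,C,E_1,E_2,E_3$. Good $A$ has capacity $u$, goods $B$ and $C$ have capacity $u-2d\ge u/2$, and each $E_a$ has capacity $4u$. For each of the three pairs $\{E_a,E_b\}$ there are $6u$ agents whose only nonempty feasible bundle is that pair. A \emph{flexible} agent has the feasible bundles
\[
\{A,B,E_1\}\succ\{A,C\}\succ\{A\}\succ\emptyset.
\]
Population $\mathcal P^\pm$ has $u\pm d$ flexible agents and $u\mp d$ null agents. Fewer than $\en n\le20\epsilon u$ agents are exempt. In Steps 1 and 2 we consider any DACEEI and use Definition~\ref{def:daceei}(iii)--(iv) at $k=n$.

\paragraph{Step 1: The price of $E_1$ lies in $(\eb,1-\eb]$.}
Let $p_a$ be the price of $E_a$, and let $n_{ab}$ be the number of agents who receive $\{E_a,E_b\}$. Every pair costs more than $1-\eb$, since otherwise $n_{ab}\ge(6-20\epsilon)u$, violating (iii). A pair that costs more than 1 has $n_{ab}\le20\epsilon u$.

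Suppose that $p_1\le\eb$. Then $p_2,p_3>1/2$, so $n_{23}\le20\epsilon u$. By (iv), $n_{12},n_{13}\ge(4-24\epsilon)u$. This violates (iii) for $E_1$.

Suppose that $p_1>1-\eb$. By symmetry we may assume $p_2>(1-\eb)/2>\eb$, so $n_{12}\le20\epsilon u$. By (iv), $n_{23}\ge(4-24\epsilon)u$ and $n_{13}\ge(4-24\epsilon)u-(u+d)$. This violates (iii) for $E_3$.

\paragraph{Step 2: $B$ has a positive price in $\mathcal P^-$, and $C$ has one in $\mathcal P^+$.}
In $\mathcal P^-$, at most $u-d<(1-\epsilon)u$ agents receive $A$, so $A$ is free. If $B$ were also free, every non-exempt flexible agent would buy $\{A,B,E_1\}$. The use of $B$ would be at least $u-d-20\epsilon u>(1+\epsilon)(u-2d)$, violating (iii).

In $\mathcal P^+$, the price of $A$ exceeds $1-\eb$, since otherwise at least $u+d-20\epsilon u>(1+\epsilon)u$ agents would buy it. Hence $\{A,B,E_1\}$ costs more than 1, and by (iv) at least $(1-21\epsilon)u$ non-exempt agents buy $A$. If $C$ were free, all of them would buy $\{A,C\}$. This violates (iii), since $(1-21\epsilon)u>(1+\epsilon)(u-2d)$.

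\paragraph{Step 3: The mechanism must identify the population early.}
Let $k=\lceil\en n\rceil$, $v=k/20$ and $t=\lceil4000\epsilon v\rceil$. For small $\epsilon$, we have $2\kappa/\epsilon^3\le v\le3\kappa/\epsilon^3$ and $t\le k$. Let $F_r$ be the number of flexible agents among the first $r$ arrivals. It is hypergeometric, with mean in $[(1-26\epsilon)r/20,(1+26\epsilon)r/20]$ and variance at most its mean. By Chebyshev's inequality, in either population,
\[
F_k\le(1+27\epsilon)v\qquad\text{and}\qquad F_t>160\epsilon v
\]
hold except with probability $O(\epsilon/\kappa)\le1/10$.

Suppose that these inequalities hold and that the outcome is a DACEEI. By (iv) at time $k$, the good identified in Step 2 goes to at least $(1-\epsilon)(1-52\epsilon)v\ge(1-53\epsilon)v$ of the first $k$ agents, all of whom are flexible. So at most $80\epsilon v$ flexible agents among the first $k$ go without it. Let $\mathcal E$ be the event that more than half of the flexible agents among the first $t$ receive $B$. No agent receives both $B$ and $C$, so $\mathcal E$ occurs in $\mathcal P^-$ and fails in $\mathcal P^+$.

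The event $\mathcal E$ depends only on the first $t$ types and the randomness of the mechanism. In each population, sampling these types with replacement changes their law by at most $t^2/(2n)$ in total variation. For a single draw, the relative entropy between the two populations is at most their $\chi^2$ divergence, which is
\[
\frac{4d^2}{n}\Bigl(\frac1{u-d}+\frac1{u+d}\Bigr)=O(\epsilon^2).
\]
We have $t=O(\kappa/\epsilon^2)$ and, because $\en\le\epsilon$, also $n\ge40\kappa/\epsilon^4$. By Pinsker's inequality, the probabilities of $\mathcal E$ in the two populations differ by at most
\[
t^2/n+O\bigl(\sqrt{t\epsilon^2}\bigr)=O(\kappa+\sqrt\kappa)\le1/10.
\]
The two success probabilities therefore sum to at most $1+3/10$, and one of them is below $2/3$. \qed

\section{Pseudocode for the SEAM}

\noindent\textbf{Input:} $\Theta$, $n$, capacities $(c^j)$ and errors $\eb,\en,\ef$.\\
\textbf{Output:} an allocation $(\x_i)$, budgets $(b_i)$ and prices $\p$.
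\begin{enumerate}[label=\arabic*.,itemsep=0pt]
\item Draw the seed. Set $\es=\en\ef/4$ and $s=\lfloor\es n\rfloor$.
\item For $i=1,\dots,s$: read $\theta_i$, set $b_i=1$, and assign the best $\x_i\in\Psi_{\theta_i}$ such that $\sum_{i'\le i}x_{i'}^j\le\es c^j$ for all $j$.
\item If $\cmin<n$ and $Kq\le s$, obtain $\p$ from the price search of Section~\ref{sec:search} with inputs \eqref{eq:inputs}. Otherwise set $\p=\mathbf 0$.
\item For $i=s+1,\dots,n$: read $\theta_i$, draw $b_i$ uniformly from $[1-\eb,1]$, and assign $\x_i=\x_{\theta_i}(\p,b_i)$.
\end{enumerate}

\end{document}
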